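\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Cross Validation Is an Exact Substitute for Prior Knowledge in Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive sensing recovers a signal of length $N$ from $M$ noisy linear measurements. Orthogonal matching pursuit (OMP) has to be told when to stop, and OMP-CV decides this by giving up $m_{\cv}$ measurements for cross validation. We determine when this exchange costs nothing. The benchmark is an oracle that runs OMP on all $M$ measurements and, knowing the signal, returns the best iterate. For Gaussian matrices and a number of iterations up to $M/\log^4N$ and $N^{1-\Omega(1)}$, the recovery error of OMP-CV is at most $1+o(1)$ times that of the oracle, uniformly over all signals and noise levels, if and only if
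\[
\frac{M}{\log N}\ll m_{\cv}\ll\frac{M}{\sqrt{\log N\,\log\log N}}.
\]
There is no sparsity assumption and no additive remainder. The same condition governs $K$-fold cross validation, with $m_{\cv}=M/K$. For sparse signals we compute the resulting error to first order. We also show that no decoder improves on it, even if it is told the noise level, the sparsity, and the nonzero values up to slightly more than their standard error.
\end{abstract}

\section{Introduction}

In compressive sensing (CS), a signal $x\in\mathbb R^N$ is observed through $M$ noisy linear measurements, where $M$ may be much smaller than $N$. Recovery is possible when most of the energy of $x$ lies in a few coordinates. Orthogonal matching pursuit (OMP) \cite{TG} looks for these coordinates one at a time. Its accuracy depends on the iteration at which it is stopped, and the right iteration depends on the unknown signal and noise level.

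Cross validation (CV) replaces this prior knowledge by data. The algorithm OMP-CV withholds $m_{\cv}$ measurements, runs OMP on the others, and returns the iterate that best predicts the withheld ones. It can lose in two ways. If $m_{\cv}$ is small, it may select the wrong iterate. If $m_{\cv}$ is large, all its iterates may be worse than those that the full data would have produced. We ask whether both losses can be made negligible for all signals at once, and whether prior knowledge then has any value left.

\subsection{Related Works}

CV was brought into CS by Boufounos, Duarte and Baraniuk \cite{BDB}. Ward \cite{Ward} analyzed it through the Johnson--Lindenstrauss lemma. Our starting point is the paper of Zhang, Chen, Boufounos and Gu \cite{ZCBG}. They compare OMP-CV with the best iterate of the same run, assuming that this iterate contains the support of $x$. Using a normal approximation, they bound the ratio of the two values of $\|\hat x-x\|^2+\sigma^2$, where $\sigma^2$ is the noise energy. For a strong $k$-sparse signal the best error is about $\sigma^2k/M$, so a constant bound on that ratio leaves a factor of order $M/k$ in the recovery error itself. Their simulations suggest more: with an intermediate $m_{\cv}$, OMP-CV does about as well as OMP with all the measurements and the true noise level. They study this trade-off only numerically.

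General oracle inequalities for hold-out selection \cite{Weg} have an additive remainder and compare only with estimators built from the reduced data. Stopping rules for OMP that do not use CV attain optimal rates up to constant factors \cite{Ing,Stan}, or recover the support at high signal-to-noise ratio \cite{KK}. The classical theory of CV \cite{Li,Shao,Yang} concerns prescribed lists of models or procedures. Support recovery by CV along data-dependent paths is studied in \cite{FY,WL}, and the choice of the number of folds is studied for other estimators in \cite{AL,ZRM}.

Sharp worst-case constants are known for false discovery rate thresholding \cite{ABDJ}, for SLOPE \cite{SC}, and for an iterative thresholding method \cite{Nda}. Abraham, Castillo and Roquain \cite{ACR} found the sharp signal-dependent risk of multiple testing with direct observations. To our knowledge, no earlier result shows that CV matches the best full-data iterate of OMP uniformly over signals.

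\subsection{Our Contribution}

We answer three questions.
\begin{enumerate}
\item (The trade-off) For which $m_{\cv}$ does OMP-CV match the oracle that has all the measurements? Theorem~\ref{thm:main} gives a necessary and sufficient condition. Withholding a fixed fraction fails, and so does leave-one-out CV.
\item (The error) What does OMP-CV then achieve? Theorem~\ref{thm:error} gives a first-order formula for every sparse signal, including signals whose support cannot be recovered.
\item (The value of prior knowledge) Could a better informed decoder do better? Theorem~\ref{thm:lower} shows that it could not, whatever its computational cost.
\end{enumerate}
The main tool is Lemma~\ref{lem:sort}. It says that, for an arbitrary signal, OMP selects coordinates almost exactly in decreasing order of a noisy direct observation of $x$.

Section~\ref{sec:pre} fixes the model and the algorithm. Section~\ref{sec:cv} treats CV along a general path of estimates. Section~\ref{sec:omp} compares OMP-CV with the oracle, and Section~\ref{sec:all} compares it with arbitrary decoders. Section~\ref{sec:con} concludes. The longer proofs are in the Appendix.

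\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We observe $y=Ax+n$. The matrix $A\in\mathbb R^{M\times N}$ has columns $a_j$ and independent $\mathcal N(0,1/M)$ entries. The noise $n$ is independent of $A$ and has independent $\mathcal N(0,\sigma^2/M)$ entries, with $\sigma>0$. The signal $x$ is deterministic and arbitrary. We write $\|\cdot\|$ for the Euclidean or operator norm, $A'$ for the transpose, $S^c$ for $\{1,\dots,N\}\setminus S$, and $\Phi,\phi$ for the standard normal distribution function and density.

Let $d$ be the maximum number of iterations and put $\ell=\log N$. Throughout, $N\to\infty$, all other parameters may depend on $N$, and for a fixed $c_0\in(0,1)$,
\begin{equation}\label{eq:regime}
\ell\le d\le N^{1-c_0},\qquad M\ge d\,\ell^4 .
\end{equation}
We set
\[
\mu=\sqrt{\ell/M}\le\ell^{-2},\qquad \delta=\sqrt{d\ell/M}\le\ell^{-3/2}.
\]
The positive constants $c,C$ may change from line to line and never depend on $N$, $x$ or $\sigma$. ``With high probability'' means with probability tending to one.

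Let $T$ index the $d$ entries of $x$ that are largest in modulus. Rescaling $x$ and $\sigma$ rescales all OMP iterates. In the lemmas and proofs we therefore normalize
\begin{equation}\label{eq:norm}
\sigma^2+\|x_{T^c}\|^2=M .
\end{equation}

\subsection{Orthogonal Matching Pursuit with Cross Validation}

OMP starts from the zero vector. Each iteration adds to the support the index that maximizes $|\ip{a_j}{r}|$, where $r$ is the current residual, and refits by least squares.

Split the rows into $K\ge2$ folds $I_1,\dots,I_K$ of size $m_{\cv}=M/K$. \emph{Run $0$} is OMP on all rows. For $v\ge1$, \emph{run $v$} is OMP on the rows outside $I_v$. Let $\hat x^{p,v}$ be the $p$-th iterate of run $v$ and $T^{p,v}$ its support. Its recovery error and CV residual are
\[
\varepsilon^{p,v}=\|\hat x^{p,v}-x\|^2,\qquad
\epsilon_{\cv}^{p,v}=\|(y-A\hat x^{p,v})_{I_v}\|^2 .
\]
We study the two procedures in Table~\ref{tab:alg}. The first is the algorithm of \cite{ZCBG}. The second is the usual $K$-fold procedure with a final refit. In both cases we write $\varepsilon^{\cv}=\|\hat x^{\cv}-x\|^2$.

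\begin{table}[h]
\centering
\caption{Two versions of OMP-CV. The minima are over $0\le p\le d$.}\label{tab:alg}
\medskip
\begin{tabular}{lll}
\toprule
Version & Selected iteration & Output\\
\midrule
Hold-out & $\hat p=\arg\min_p\epsilon_{\cv}^{p,1}$ & $\hat x^{\cv}=\hat x^{\hat p,1}$\\[2pt]
$K$-fold & $\hat p=\arg\min_p\sum_{v=1}^K\epsilon_{\cv}^{p,v}$ & $\hat x^{\cv}=\hat x^{\hat p,0}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Restricted Isometry Property}

Besides elementary tail bounds, we use one published result.

\begin{lemma}[{\cite[Theorem 4.6.1]{Ver}}]\label{lem:rip}
Let $G$ be an $m\times s$ matrix with independent $\mathcal N(0,1/m)$ entries, and let $0\le t\le m-s$. Then $\|G'G-I\|\le C\sqrt{(s+t)/m}$ with probability at least $1-2e^{-t}$.
\end{lemma}

A union bound gives the restricted isometry property (RIP): with probability $1-O(N^{-3})$, the Gram matrix of any $2d+1$ columns of $A$ is within $C\delta$ of the identity.

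\section{Cross Validation along a Path}\label{sec:cv}

A union bound over $d$ candidates would cost an additive error of order $K\log d$ in the normalization \eqref{eq:norm}. That is more than the cost of one wrong iteration, which is of order $\ell$. The factor $\log d$ disappears when the candidates move steadily apart.

\begin{lemma}\label{lem:cv}
Let $K\le\ell$, fix $\theta\in(0,1)$, and let $I$ be a fold. Let $\hat x^0,\dots,\hat x^d$ be fixed vectors with $\|\hat x^p-\hat x^q\|^2\ge c\ell|p-q|$. Denote their recovery errors by $\varepsilon^p$ and their CV residuals on $I$ by $\epsilon^p_{\cv}$. There is a random variable $Y\ge0$ with $\E Y\le C_\theta K$ such that, with probability $1-O(N^{-2})$,
\[
\bigl|K(\epsilon^p_{\cv}-\|n_I\|^2)-\varepsilon^p\bigr|\le\theta\varepsilon^p+Y\qquad\text{for all }p .
\]
\end{lemma}

\begin{proof}
With $f^p=(A(x-\hat x^p))_I$, we have
\begin{equation}\label{eq:cvsplit}
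K(\epsilon^p_{\cv}-\|n_I\|^2)=K\|f^p\|^2+2K\ip{n_I}{f^p}.
\end{equation}
Since $m_{\cv}\ge\ell^4$, Lemma~\ref{lem:rip} gives $|K\|f^p\|^2-\varepsilon^p|\le\theta\varepsilon^p/2$ for all $p$ with the stated probability. On this event, given $A$, the last term $Z_p$ of \eqref{eq:cvsplit} is centered Gaussian with variance at most $8K\varepsilon^p$. Put $Y=\sum_p(|Z_p|-\theta\varepsilon^p/2)_+$ on this event and $Y=0$ otherwise. Then
\[
\E Y\le\sum_p\sqrt{8K\varepsilon^p}\,e^{-\theta^2\varepsilon^p/(64K)}
\le C_\theta K\sum_pe^{-\theta^2\varepsilon^p/(128K)} .
\]
If $\varepsilon^p,\varepsilon^q\le t$, then $c\ell|p-q|\le4t$. So the $i$-th smallest error is at least $c\ell(i-1)/4$. As $K\le\ell$, the last sum is at most $C_\theta$.
\end{proof}

\section{OMP-CV and the Oracle Output}\label{sec:omp}

\begin{definition}
The \emph{oracle error} is $\varepsilon^o=\min_{0\le p\le d}\varepsilon^{p,0}$. A version of OMP-CV \emph{matches the oracle} if, for every $\eta>0$,
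\[
\sup_{x\in\mathbb R^N,\ \sigma>0}\Prob\bigl(\varepsilon^{\cv}>(1+\eta)\,\varepsilon^o\bigr)\longrightarrow0 .
\]
\end{definition}

The oracle uses all $M$ measurements and chooses its iteration separately for each realization of $A$ and $n$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}. Each version of OMP-CV matches the oracle if and only if $K=M/m_{\cv}$ satisfies
\begin{equation}\label{eq:window}
\frac{K}{\sqrt{\log N\,\log\log N}}\to\infty
\qquad\text{and}\qquad
\frac{K}{\log N}\to0 .
\end{equation}
If \eqref{eq:window} fails, then along a subsequence there are sparse signals for which $\Prob(\varepsilon^{\cv}>\sqrt{\log N}\,\varepsilon^o)$ is bounded away from zero.
\end{theorem}

Sufficiency is proved in Appendix~\ref{app:suff} and necessity in Appendix~\ref{app:nec}. The proof rests on the following description of all $K+1$ runs.

\begin{lemma}\label{lem:sort}
Let $K\le\ell$. On an enlarged probability space there are a random vector $e$, a standard Gaussian vector $\xi\in\mathbb R^N$ independent of $e$, and vectors $\zeta^0=0,\zeta^1,\dots,\zeta^K$ with the following properties. Given $e$, each $\zeta^v$ with $v\ge1$ is independent of $\xi$ and has i.i.d.\ centered Gaussian entries. Outside a set of values of $e$ of probability $O(1/N)$, their variance is $(1+O(1/\ell))/(K-1)$. Put
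\[
\xi^v=\xi+\zeta^v,\qquad z^v=x+\xi^v,\qquad L^v(S)=\|x_{S^c}\|^2+\|\xi^v_S\|^2 .
\]
With probability $1-O(1/N)$, for all $0\le v\le K$ and $p,q\le d$, we have $\|\xi^v\|_\infty\le C\sqrt\ell$ and:
\begin{itemize}
\item[(a)] if $j\in T^{p,v}$ and $i\notin T^{p,v}$, then $|z_j^v|\ge c\sqrt\ell$ and $|z_i^v|\le(1+C\delta)|z_j^v|$;
\item[(b)] $\varepsilon^{p,v}=(1+O(\delta))\,L^v(T^{p,v})$;
\item[(c)] $\|\hat x^{p,v}-\hat x^{q,v}\|^2\ge c\ell|p-q|$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:sort}. Part (a) concerns every single selection, whereas the RIP controls the correlations only in Euclidean norm. We need this precision because one wrong selection before a large entry would ruin the refit. Tropp and Gilbert \cite{TG} and Fletcher and Rangan \cite{FR} gain independence by deleting columns that do not contribute to $y$. Here every column may contribute, so we delete several columns together and use a combination of them that is independent of $y$.

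\begin{remark}[The two edges]
The following is an informal reading of \eqref{eq:window}. A superfluous iteration raises the error by order $\ell$, and CV resolves differences of order $K$. This gives $K\ll\ell$. Withholding a fold raises the largest noise correlations, which are of order $\sqrt\ell$, by order $\sqrt\ell/K$. A missed entry costs order $\ell$ and a detected one costs order $1$, so miss probabilities matter down to $1/\ell$. At that level the Gaussian tail changes by a constant factor over a distance of order $1/\sqrt{\log\ell}$. This gives $\sqrt\ell/K\ll1/\sqrt{\log\ell}$.
\end{remark}

\section{Besides the Oracle: Comparison with Arbitrary Decoders}\label{sec:all}

We now evaluate the error for signals with at most $d$ nonzero entries. For $a,\tau\ge0$ let
\[
\psi_\tau(a)=a^2\,\Phi(\tau-a)+\min(a^2,1)\,\Phi(a-\tau).
\]
For large $\tau$, this approximates the risk of hard thresholding \cite{DJ} at an entry of size $a$.

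\begin{definition}
The \emph{threshold} $\tau$ and the \emph{ideal risk} $R=R(x)$ are the solution of
\begin{equation}\label{eq:tau}
R=Ne^{-\tau^2/2}=\ell+\sum_{j=1}^N\psi_\tau\bigl(\sqrt M|x_j|/\sigma\bigr).
\end{equation}
\end{definition}

The function $\psi_\tau(a)$ is continuous and nondecreasing in $\tau$, and
\begin{equation}\label{eq:psi}
\min(a^2,1)\le\psi_\tau(a)\le\min\{a^2,(\tau+2)^2\}.
\end{equation}
Hence, for large $N$, equation \eqref{eq:tau} has a unique solution, and $\sqrt{c_0\ell}\le\tau\le\sqrt{2\ell}$.

\begin{theorem}\label{thm:error}
Assume \eqref{eq:regime} and \eqref{eq:window}. For both versions of OMP-CV, uniformly over $d$-sparse $x$ and $\sigma>0$,
\[
\frac{M}{\sigma^2}\,\varepsilon^{\cv}=R+o_P(R)+O_P\bigl(\sqrt{R\log N}\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:suff}. For example, let $x$ have $k\gg\log N$ nonzero entries of modulus $(\sqrt{2\log(N/k)}+b)\sigma/\sqrt M$. For fixed $b$ the error is asymptotic to $2\Phi(-b)\sigma^2k\log(N/k)/M$. For $b\ge3\sqrt{\log\log N}$ it is asymptotic to $\sigma^2k/M$, the error of least squares on the true support.

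\begin{remark}
Let $x$ be any $k$-sparse signal, with $k\le d$ and $k\to\infty$. Either $R<k$ or $\tau^2\le2\log(N/k)$. By \eqref{eq:psi} and Theorem~\ref{thm:error}, $\varepsilon^{\cv}\le(2+o_P(1))\sigma^2k\log(N/k)/M$. This is the minimax error, with its sharp constant \cite{SC}.
\end{remark}

OMP-CV is also optimal near each individual signal. Let $\mathcal C_\omega(x)$ be the set of vectors obtained from $x$ by changing each nonzero entry by at most $\omega\sigma/\sqrt M$ and then permuting the coordinates. The quantity $\sigma/\sqrt M$ is the standard error of one coefficient when the support is known.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime} and \eqref{eq:window}. Let $x$ be $d$-sparse with $R(x)/\log N\to\infty$, let $\omega\to\infty$ arbitrarily slowly, and fix $\eta>0$. Let $\tilde x(A,y)$ be any decoder, which may be designed with knowledge of $x$ and $\sigma$. Then there is $x^*\in\mathcal C_\omega(x)$ such that, for $y=Ax^*+n$ and both versions of OMP-CV,
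\[
\Prob\bigl(\|\tilde x-x^*\|^2\ge(1-\eta)\|\hat x^{\cv}-x^*\|^2\bigr)\longrightarrow1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses the classical prior with one spike per block (see, e.g., \cite{SC}), adapted to the entries of $x$. Some uncertainty about the values is necessary, since a decoder that knew them exactly could recover a strong signal with equal entries without any error.

\section{Conclusion}\label{sec:con}

For Gaussian matrices, condition \eqref{eq:window} describes exactly the splits for which cross validation loses nothing to the oracle. With such a split, the noise level and the sparsity have no first-order value to any decoder, in the sense of Theorem~\ref{thm:lower}. The results are asymptotic, and since the scales in \eqref{eq:window} are logarithmic, they do not identify the best split at a given finite size. We have not optimized the power of $\log N$ in \eqref{eq:regime}. The proof of Lemma~\ref{lem:sort} uses Gaussian independence in an essential way, and other sensing matrices remain open.

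\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:sort}}\label{app:sort}

\subsection*{Step 1: The Gaussian vectors}

Following \cite{ZCBG}, treat the noise as an extra column: $n=x_0a_0$ with $x_0=\sigma$. This column is never available to OMP. Let $\bar T=T^c\cup\{0\}$ and $e=\sum_{j\in\bar T}x_ja_j$. By \eqref{eq:norm}, $e$ is standard Gaussian, and $y=Ax_T+e$. Here and below, $x_T$ is padded with zeros.

Take an independent copy $\tilde e$ of $e$. Put $\bar a_j=a_j+x_j(\tilde e-e)/M$ for $j\in\bar T$, and $\bar a_j=a_j$ for $j\in T$. This resamples each row along one unit vector. So the $\bar a_j$ have i.i.d.\ $\mathcal N(0,1/M)$ entries and are independent of $e$.

A run uses $m\ge M/2$ rows. We restrict all vectors to these rows and multiply them by $\sqrt{M/m}$, which does not change the iterates. Let $\bar\xi_j^v=\ip{\bar a_j}{e}$, computed in this way for run $v$. Given $e$, these variables are jointly Gaussian and i.i.d.\ in $j$. With probability $1-O(1/N)$ over $e$, for all $v\ge1$,
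\[
\operatorname{Var}\bar\xi_j^0=1+O(\mu),\qquad
\operatorname{Cov}(\bar\xi_j^0,\bar\xi_j^v)=1+O(\mu),\qquad
\operatorname{Var}\bar\xi_j^v=\tfrac K{K-1}+O(\mu).
\]
Let $\xi$ be $\bar\xi^0$ divided by its conditional standard deviation. Regressing on $\xi$ gives $\bar\xi^v=\beta_v(\xi+\zeta^v)$ with $\beta_v=1+O(\mu)$. Since $K\mu\le1/\ell$, the vector $\zeta^v$ has the stated law.

From now on fix one run and drop $v$. By Lemma~\ref{lem:rip}, $\ip{e-\tilde e}{e}=M(1+O(\mu))$, so
\begin{equation}\label{eq:ae}
\ip{a_j}{e}=\beta\xi_j+(1+O(\mu))\,x_j\mathbf 1\{j\notin T\}.
\end{equation}
We may also assume the RIP and $\|\xi\|_\infty\le C\sqrt\ell$. Each $|z_j|$ exceeds $\sqrt{c_0\ell}$ with probability at least $N^{-c_0/2-o(1)}$, independently given $e$. So we may assume that more than $d$ of them do. These events and those in Step 3 fail with probability $O(N^{-2})$ per run.

\subsection*{Step 2: The recovery error}

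Let $S=T^p$, $\hat x=\hat x^p$ and $u=x_T-\hat x$. The residual is $Au+e$. Since $|S|\le|T|$, we have $\|x_{S\setminus T}\|\le\|x_{T\setminus S}\|$. The normal equations, the RIP and \eqref{eq:ae} give
\begin{equation}\label{eq:normal}
\|u_S+x_{S\setminus T}+\beta\xi_S\|\le C\delta\|u\|+C\mu\|x_{S\setminus T}\| .
\end{equation}
Now $u_S+x_{S\setminus T}=(x-\hat x)_S$, and both $\|u\|$ and $\|x_{S\setminus T}\|$ are at most $2\|x-\hat x\|$. This proves (b). Since $u_{S^c}=x_{T\setminus S}$, inequality \eqref{eq:normal} also gives
\begin{equation}\label{eq:u}
\|u\|\le C\bigl(\|x_{T\setminus S}\|+\sqrt{d\ell}\bigr).
\end{equation}

\subsection*{Step 3: The interference at one coordinate}

Write $u_{-U}$ for $u$ with the entries in $U$ set to zero, and let $w_j=\ip{a_j}{Au_{-\{j\}}}$. We claim that
\begin{equation}\label{eq:w}
|w_j|\le C\delta|x_j|+C\mu\|u\|\qquad\text{for all }p\le d\text{ and }j\in S^c .
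\end{equation}

Partition the indices $i\in\{0,\dots,N\}$ with $x_i\ne0$ into deterministic blocks. An index is a singleton if $i\in T$ or $x_i^2>M/(8d)$. The others are grouped greedily into blocks of energy at most $M/(4d)$, all but one of which have energy at least $M/(8d)$. There are at most $10d$ blocks. For a block $U$ put
\[
\rho_U=\|x_U\|,\qquad a_U=\rho_U^{-1}\sum_{i\in U}x_ia_i .
\]
By Lemma~\ref{lem:rip} and union bounds, we may assume two more properties. First, $|\ip{a_j}{a_U}|\le C\mu$ whenever $j\notin U$. Second, for every set $S$ of at most $d$ indices, the vectors $a_i$ ($i\in S$) and $a_U$ ($U\cap S=\emptyset$) have a Gram matrix within $C\delta$ of the identity.

The vector $Au$ is a combination of these vectors whose coefficients have norm $\|u\|$. The numbers $w_U=\ip{a_U}{Au_{-U}}$ are obtained by applying the off-diagonal part of the Gram matrix to the coefficients. Therefore
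\begin{equation}\label{eq:wU}
\sum_{U\cap S=\emptyset}w_U^2\le C\delta^2\|u\|^2 .
\end{equation}

Fix $j\ge1$ and a block $U\not\ni j$, and put $D=U\cup\{j\}$. The vector
\[
b=\frac{\rho_Ua_j-x_ja_U}{\sqrt{\rho_U^2+x_j^2}}\sim\mathcal N(0,I/m)
\]
is independent of the pair formed by $x_ja_j+\rho_Ua_U$ and the columns outside $D$. This pair determines $y$. Hence it determines the iterates $\check x^p$ of OMP with the columns in $D$ removed from the dictionary, for as long as these iterates exist. So $b$ is independent of $f^p=A(x_{T\setminus D}-\check x^p)$. By a union bound, we may assume that $|\ip b{f^p}|\le C\mu\|f^p\|$ for all $j$, $U$ and $p$.

If $S\cap D=\emptyset$, the two runs of OMP agree up to iteration $p$. Then $f^p=Au_{-D}$ and $\|f^p\|\le2\|u\|$. Also $u_U=0$ unless $U$ is a singleton in $T$. So $\ip{a_j}{f^p}$ and $\ip{a_U}{f^p}$ differ from $w_j$ and $w_U$ by at most $C\mu\|u\|$. It follows that
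\[
|\rho_Uw_j-x_jw_U|\le C\mu(\rho_U+|x_j|)\|u\| .
\]
Take the Euclidean norm over all blocks disjoint from $S\cup\{j\}$, and let $\bar\rho^2$ be their total energy. By \eqref{eq:wU} and $\mu\sqrt d=\delta$,
\[
\bar\rho\,|w_j|\le C\delta|x_j|\,\|u\|+C\mu\bar\rho\,\|u\| .
\]
The RIP also gives $|w_j|\le C\delta\|u\|$. Using the first bound if $\bar\rho\ge|x_j|$ and the second otherwise, we obtain
\begin{equation}\label{eq:w2}
|w_j|\le C\delta|x_j|\frac{\|u\|}{\max(\bar\rho,|x_j|)}+C\mu\|u\| .
\end{equation}
The singletons in $T$ show that $\bar\rho^2+x_j^2\ge\|x_{T\setminus S}\|^2$. The grouped blocks that meet $S\cup\{j\}$ have total energy at most $(d+1)M/(4d)\le M/2$, so also
\[
\bar\rho^2+x_j^2\ge\|x_{T\setminus S}\|^2+M-\|x_{S\setminus T}\|^2-M/2\ge M/2 .
\]
By \eqref{eq:u}, the fraction in \eqref{eq:w2} is bounded. This proves \eqref{eq:w}.

\subsection*{Step 4: The order of selection}

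Let $\gamma=\max_{j\notin S}|z_j|\ge\sqrt{c_0\ell}$. For $j\notin S$ we have $|x_j|\le C\gamma$, so \eqref{eq:u} gives $\|u\|\le C\sqrt d\,\gamma$. By \eqref{eq:ae} and \eqref{eq:w},
\[
\ip{a_j}{Au+e}=\|a_j\|^2u_j+w_j+\ip{a_j}{e}=z_j+O(\delta\gamma)\qquad(j\notin S).
\]
The next selected index thus has $|z_j|\ge(1-C\delta)\gamma$, which proves (a). Its correlation with the residual is at least $c\sqrt\ell$, so the squared residual drops by at least $c\ell$. For $p<q$, the total drop from iteration $p$ to iteration $q$ equals $\|A(\hat x^q-\hat x^p)\|^2$. The RIP now gives (c). \qed

\section{Proof of Sufficiency in Theorem~\ref{thm:main}, and of Theorem~\ref{thm:error}}\label{app:suff}

It is enough to treat an arbitrary sequence of pairs $(x,\sigma)$. Whenever we compute with $\xi$ and $\zeta^v$, we condition on a value of $e$ for which the variances are as in Lemma~\ref{lem:sort}. The next lemma says that all runs follow one error curve. It is proved in Appendix~\ref{app:curve}.

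\begin{lemma}\label{lem:curve}
Assume \eqref{eq:window}. There are a number $R\ge\ell$, a random integer $d_1\le d$, and a random function $V\ge0$ on $\{0,\dots,d_1\}$ whose minimum $V_{\min}$ satisfies
\begin{equation}\label{eq:C1}
R=O_P(\ell+V_{\min}),\qquad V_{\min}\mathbf 1\{d_1<d\}=O_P(R).
\end{equation}
For each fixed $\theta\in(0,1/2)$ there are $X_v\ge0$ with $\max_v\E X_v=o(R)$ such that, with high probability, for all $0\le v\le K$,
\begin{align}
|L^v(T^{p,v})-V(p)|&\le C\theta V(p)+X_v&&(p\le d_1),\label{eq:C2}\\
L^v(T^{p,v})&\ge c\ell R-X_v&&(p>d_1).\label{eq:C3}
\end{align}
Here $c$ and $C$ do not depend on $\theta$. If $x$ is $d$-sparse, then $R$ is the ideal risk and $V_{\min}=R+o(R)+O_P(\sqrt{\ell R})$.
\end{lemma}

\subsection*{Step 1: Comparison up to a remainder}

Property (c) for run $v$ depends only on the rows outside $I_v$. Condition on these rows and apply Lemma~\ref{lem:cv}. Let $\bar\varepsilon^p$ be the average of $\varepsilon^{p,v}$ over the folds used by the procedure, and let $q$ minimize $V$. Since $K=o(\ell)$, the definition of $\hat p$ gives
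\[
(1-\theta)\bar\varepsilon^{\hat p}\le(1+\theta)\bar\varepsilon^{q}+o_P(R).
\]
Averages of the $X_v$ are $o_P(R)$ by Markov's inequality. So (b) and \eqref{eq:C2} give
\[
\bar\varepsilon^{\hat p}\le(1+C\theta)V_{\min}+o_P(R).
\]
By \eqref{eq:C1} and \eqref{eq:C3}, $\hat p\le d_1$ with high probability, and the same holds for the oracle iteration. For small $\theta$, \eqref{eq:C2} then yields $V(\hat p)\le(1+C\theta)V_{\min}+o_P(R)$. Apply \eqref{eq:C2} to runs $0$ and $1$, and recall that $\theta$ is arbitrary. We find that
\begin{equation}\label{eq:both}
\varepsilon^{\cv}=V_{\min}+o_P(V_{\min}+\ell),\qquad
\varepsilon^{o}=V_{\min}+o_P(V_{\min}+\ell).
\end{equation}
With the last statement of Lemma~\ref{lem:curve}, this proves Theorem~\ref{thm:error}.

\subsection*{Step 2: Removing the remainder}

Fix a small constant $\kappa>0$. On the event $\varepsilon^o\ge\kappa\ell$, equation \eqref{eq:both} gives $\varepsilon^{\cv}=(1+o_P(1))\varepsilon^o$. On its complement, with high probability, the supports of the oracle iterate and of the output both satisfy $L^v(S)\le3\kappa\ell$, each in its own run.

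For such a support, $|x_j|\le\sqrt{3\kappa\ell}$ when $j\notin S$. When $j\in S$, part (a) gives $|x_j|\ge c\sqrt\ell-\sqrt{3\kappa\ell}>\sqrt{3\kappa\ell}$. So both supports equal the deterministic set $H=\{j:x_j^2>3\kappa\ell\}$. If $H$ is empty, both estimates are zero. Otherwise $\|\zeta^1_H\|/\|\xi_H\|\to0$ in probability, because $K\to\infty$. Thus $L^1(H)/L^0(H)\to1$, and (b) again gives $\varepsilon^{\cv}=(1+o_P(1))\varepsilon^o$. \qed

\section{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

We begin with two facts. First, by Lemma~\ref{lem:sort}(a) and $\|\xi^v\|_\infty\le C\sqrt\ell$,
\begin{equation}\label{eq:pair}
x_i^2\le(1+\theta)x_j^2+C_\theta\ell\qquad(j\in T^{p,v},\ i\notin T^{p,v}).
\end{equation}
Second, if $\tau\asymp\sqrt\ell$ and $h\sqrt{\log\ell}\to0$, then uniformly in $a\ge0$,
\begin{equation}\label{eq:stable}
a^2\bigl[\Phi(\tau+h-a)-\Phi(\tau-h-a)\bigr]=o(\psi_\tau(a)).
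\end{equation}
Indeed, if $|a-\tau|\ge3\sqrt{\log\ell}$, the left side is at most $a^2\Phi(1-|a-\tau|)=o(\min(a^2,1))$. Otherwise it is at most $Cha^2\phi(\tau-a)\le Ch\sqrt{\log\ell}\,a^2\Phi(\tau-a)$.

\medskip\noindent\textbf{Situation 1: $\|x_{T^c}\|^2\ge d\ell^2$.}
Let $T_p$ index the $p$ largest entries of $x$ in modulus. Put $V(p)=\|x_{T_p^c}\|^2$, $d_1=d$ and $R=V(d)$. Pair the elements of $T_p\setminus T^{p,v}$ with those of $T^{p,v}\setminus T_p$ and sum \eqref{eq:pair}. This gives
\[
V(p)\le L^v(T^{p,v})\le(1+\theta)V(p)+C_\theta d\ell .
\]
The lemma holds with $X_v=C_\theta d\ell=o(R)$.

\medskip\noindent\textbf{Situation 2: $\|x_{T^c}\|^2<d\ell^2$.}
This includes all $d$-sparse signals. Define $\tau$ and $R$ by
\[
R=Ne^{-\tau^2/2}=\ell+\sum_j\psi_\tau(|x_j|).
\]
By \eqref{eq:psi}, we again have $\sqrt{c_0\ell}\le\tau\le\sqrt{2\ell}$, and at most $R$ entries have $|x_j|\ge1$. Let
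\[
Q=\{j:|x_j|>1/\ell\},\qquad G=\{j\in Q:|x_j+\xi_j|>\tau\},\qquad g=|G|,\qquad V_*=L^0(G).
\]
Since $|Q|\le2d\ell^4$,
\begin{equation}\label{eq:Q}
|Q|\,e^{-(\tau-2)^2/2}\le|Q|e^{2\tau}R/N=o(R/\ell).
\end{equation}
For $p\le g$, let $G_p$ index the $p$ largest entries of $x_G$ in modulus. Put $d_1=\min(d,g+\lfloor R\rfloor)$ and
\[
V(p)=\begin{cases}V_*+\|x_{G\setminus G_p}\|^2,&p\le g,\\ V_*+\tau^2(p-g),&p>g.\end{cases}
\]
Then $V_{\min}\ge V_*$, with equality if $g\le d$. In particular, equality holds if $d_1<d$ or if $x$ is $d$-sparse.

\subsection*{Step 1: The size of $V_*$}

We have $V_*=\sum_jY_j$, where the terms $Y_j=x_j^2\mathbf 1\{j\notin G\}+\xi_j^2\mathbf 1\{j\in G\}$ are independent. We compare $\E Y_j$ with $\psi=\psi_\tau(a)$, where $a=|x_j|$.
\begin{itemize}
\item If $a\le1$, then $\psi=a^2$, and the differences sum to $o(R)$ by \eqref{eq:Q}.
\item If $1<a\le\tau/2$, both quantities equal $a^2+o(1)$.
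\item If $a>\tau/2$, let $P=\Phi(\tau-a)\le4\psi/\tau^2$. By Cauchy--Schwarz, both quantities equal $a^2P+1+O(\sqrt P)+o(1)$, so they differ by $o(\psi)$.
\end{itemize}
Hence $\E V_*=R-\ell+o(R)$. For $j\in Q$ we have $Y_j\le(\tau+|\xi_j|)^2$, so $\E Y_j^2\le C\ell\,\E Y_j+N^{-2}$. The other $Y_j$ are constant. Thus $\operatorname{Var}V_*\le C\ell R$.

Chebyshev's inequality gives the last statement of the lemma. It also gives \eqref{eq:C1}: for $\Lambda\ge2$, the event $\ell+V_*<R/\Lambda$ is empty if $R\le\Lambda\ell$, and otherwise has probability at most $C/\Lambda$. Finally, $\E g\le2R$ by \eqref{eq:Q}.

\subsection*{Step 2: Exceptional indices}

By \eqref{eq:window}, we can choose $h$ with
\[
h\ge\ell^{-1/5},\qquad hK/\sqrt\ell\to\infty,\qquad h\sqrt{\log\ell}\to0 .
\]
The standard deviation $s_v$ of $\xi_j^v$ then satisfies $0\le(s_v-1)\tau=o(h)$. Call $j$ \emph{exceptional} for run $v$ in the following cases, and \emph{regular} otherwise:
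\begin{itemize}
\item $j\notin Q$ and $|z_j^v|>\tau+h$;
\item $j\in Q\setminus G$ and $|z_j^v|\ge\tau-2h$;
\item $j\in G$, and either $|z_j^v|\le\tau+2h$ or $|\xi_j^v|>\theta\tau$.
\end{itemize}
Let $b_v$ be the number of exceptional indices. We show that $\E b_v=o(R/\ell)$.

The indices outside $Q$ contribute at most $Ne^{-(\tau+h/2)^2/2}\le Re^{-\tau h/2}$. Those in $Q$ with $|x_j|\le1$ are covered by \eqref{eq:Q}. An exceptional index with $|x_j|>1$ satisfies one of
\[
|\xi_j^v|>\theta\tau,\qquad|\zeta_j^v|>h,\qquad\bigl||z_j^0|-\tau\bigr|\le3h .
\]
The first two events have probability $o(1/\ell)$, as $h^2K\ge\ell^{3/10}$. The third has probability $o(\psi_\tau(|x_j|)/\ell)$. This follows from the Gaussian tail if $|x_j|\le\tau/2$, and from \eqref{eq:stable} otherwise. Summing over $j$ proves the claim.

Since $G$ is independent of $\zeta^v$, also $\E\|\zeta_G^v\|^2\le CR/K$. We may therefore take
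\[
X_v=C_\theta\bigl(\ell b_v+\|\zeta^v_G\|^2\bigr).
\]

Next let $W_v=\{j\notin Q:\tau-h\le|z_j^v|\le\tau+h\}$. Its size is a sum of independent indicators with mean at least $cNhe^{-(\tau-h/2)^2/2}\ge\ell R$. By Chernoff's bound, $|W_v|\ge R$ for all $v$ with high probability.

\subsection*{Step 3: The two branches of the curve}

Fix $v$ and write $S=T^{p,v}$ and $b=b_v$. Since $\delta\tau=o(h)$, Lemma~\ref{lem:sort}(a) shows that if $S$ contains a regular index outside $G$, then it contains all regular indices of $G$. So one of $S\setminus G$ and $G\setminus S$ consists of exceptional indices. Comparing cardinalities,
\begin{equation}\label{eq:diff}
|S\setminus G|\le b\ \text{ if }p\le g,\qquad|G\setminus S|\le b\ \text{ if }p\ge g .
\end{equation}
We also use that $|x_j|\le C\sqrt\ell$ for $j\notin G$, and that
\begin{equation}\label{eq:xiG}
\bigl|\|\xi_G^v\|^2-\|\xi_G\|^2\bigr|\le\theta\|\xi_G\|^2+C_\theta\|\zeta_G^v\|^2 .
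\end{equation}

\emph{Let $p\le g$.} Here $V(p)=\|x_{G_p^c}\|^2+\|\xi_G\|^2$. By \eqref{eq:diff}, $\|x_{S^c}\|^2\ge\|x_{G_p^c}\|^2-C\ell b$.

For the reverse bound, pair each $i\in G_p\setminus S$ with a distinct $j\in S\setminus G_p$. A regular index of $G$ has $|\xi^v_j|\le\theta|z^v_j|$. So if $i$ and $j$ are both regular indices of $G$, part (a) gives $x_i^2\le(1+C\theta)x_j^2$. There are at most $3b$ other pairs, and \eqref{eq:pair} applies to them. Hence
\[
\|x_{S^c}\|^2\le(1+C\theta)\|x_{G_p^c}\|^2+C_\theta\ell b .
\]
For the noise terms,
\[
\|\xi^v_{S\setminus G}\|^2\le C\ell b,\qquad
\|\xi^v_{G\setminus S}\|^2\le C\theta^2\|x_{S^c}\|^2+C\ell b .
\]
Together with \eqref{eq:xiG}, these bounds prove \eqref{eq:C2}.

\emph{Let $g<p\le d_1$.} We have
\[
L^v(S)-L^v(G)=\sum_{j\in S\setminus G}\bigl((\xi_j^v)^2-x_j^2\bigr)-\sum_{i\in G\setminus S}\bigl((\xi_i^v)^2-x_i^2\bigr).
\]
Every term is $O_\theta(\ell)$. For the second sum this follows from \eqref{eq:pair}, because $S\setminus G$ is nonempty.

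All but at most $b$ elements of $S\setminus G$ lie outside $Q$ and satisfy $\tau-2h\le|z_j^v|\le\tau+h$. If no element of $S$ has $|z_j^v|<\tau-2h$, this holds by the definition of a regular index. Otherwise, by (a), $S$ contains $W_v$ and all regular indices of $G$, which leaves at most $p-(g-b)-R\le b$ further elements.

Each of these indices contributes $(1+o(1))\tau^2$. By \eqref{eq:diff},
\[
L^v(S)=L^v(G)+(1+o(1))\tau^2(p-g)+O_\theta(\ell b),
\]
and \eqref{eq:xiG} gives \eqref{eq:C2}.

\emph{Let $p>d_1$.} Then $d_1=g+\lfloor R\rfloor$. By the previous case, $T^{d_1,v}$ contains at least $\lfloor R\rfloor-b$ indices with $|\xi_j^v|\ge\tau/2$. They remain in $S$, which proves \eqref{eq:C3}. \qed

\section{Proof of Necessity in Theorem~\ref{thm:main}}\label{app:nec}

If \eqref{eq:window} fails, then along a subsequence either $K\le C_1\sqrt{\ell\log\ell}$ or $K\ge c_1\ell$. Constants may now depend on $C_1$ or $c_1$. Take $\sigma^2=M$, and define $t\sim\sqrt{2\ell}$ by $2N\Phi(-t)=1$.

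\subsection*{Situation 1: $K\le C_1\sqrt{\ell\log\ell}$}

Let $k=\lfloor\ell^{1/4}\rfloor$ and define $t_1\asymp\sqrt{\log\ell}$ by $k\Phi(-t_1)=1$. Let $x$ equal $t+t_1$ on a set $J$ of size $k$ and vanish elsewhere. By Lemma~\ref{lem:sort}, with high probability, every iterate of every run has error at least $c\ell$ unless its support is $J$.

Let $s_v$ be the standard deviation of $\xi_j^v$. Then $s_0=1$, and $ts_v\ge t+H$ for $v\ge1$, where $H=t/(3K)$. Put $w=\ell^{-1/3}$. Among the indices outside $J$, the expected number with $|z_j^v|>ts_v+w$ is at most $e^{-c\ell^{1/6}}$. The expected number with $|z_j^v|>ts_v-w$ is at least $e^{c\ell^{1/6}}$. So with high probability, in every run, the $k$ largest values of $|z_j^v|$ outside $J$ are within $w$ of $ts_v$. Note that $\delta\sqrt\ell=o(w)$.

Choose a constant $\kappa>0$ so small that $h=\kappa/t_1\le H/4$. Let
\[
\mathcal E=\Bigl\{t+h\le\min_{j\in J}z_j^0\le t+2h\Bigr\}.
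\]
Then $\Prob(\mathcal E)\to\exp(-e^{\kappa})-\exp(-e^{2\kappa})>0$. On $\mathcal E$, run $0$ selects $J$ first by (a), so $\varepsilon^o\le2\|\xi_J\|^2=O_P(\ell^{1/4})$.

Let $i$ attain the minimum in $\mathcal E$. Call a run $v\ge1$ \emph{typical} if $|\zeta_i^v|\le H/4$ and no $j\in J$ has $|z_j^v|$ within $2w$ of $ts_v$. Since $i$ is independent of $\zeta^v$, a run is not typical with probability at most $2e^{-c\ell/K}+Ckw=o(1)$.

On $\mathcal E$, a typical run has $|z_i^v|\le t+3H/4<ts_v-2w$. By (a), it first selects fewer than $k$ indices of $J$ and then selects indices outside $J$, at least up to iteration $k$. Its support is therefore never $J$. This proves the claim for the hold-out version.

For the $K$-fold version, note that $L^v(T^{k,v})-L^v(T^{k-1,v})$ is at least $\ell$ in a typical run and at least $-C\ell$ in any run. By Markov's inequality, a fraction $1-o_P(1)$ of the runs is typical. For $p\le k$ all errors are at most $Ck\ell$, so replacing $L^v(T^{p,v})$ by $\varepsilon^{p,v}$ changes it by $O(\delta k\ell)=o(\ell)$. Given the rows of run $v$, the quantity \eqref{eq:cvsplit} has mean $\varepsilon^{p,v}$ and standard deviation at most
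\[
C\bigl(k\ell\sqrt{K/M}+\sqrt{Kk\ell}\bigr)=o(\ell).
\]
Averaging over $v$, we get $\sum_v(\epsilon_{\cv}^{k,v}-\epsilon_{\cv}^{k-1,v})\ge\ell-o_P(\ell)$ on $\mathcal E$. So on $\mathcal E$, up to an event of vanishing probability, $\hat p\ne k$ and $\varepsilon^{\cv}\ge c\ell$.

\subsection*{Situation 2: $K\ge c_1\ell$}

Take $x=0$, so that $\varepsilon^o=0$. It suffices to show that CV prefers $p=1$ to $p=0$ with probability bounded away from zero. We do not use Lemma~\ref{lem:sort} here. Put
\[
\chi_j=\ip{a_j}n,\qquad
\chi_{jv}=\ip{(a_j)_{I_v}}{n_{I_v}},\qquad
\alpha_{jv}=\|(a_j)_{I_v}\|^2,\qquad
\pi_v=\frac{\|n_{I_v}\|^2}{\|n\|^2}.
\]
Given $n$, the $\chi_j$ are independent $\mathcal N(0,s^2)$ with $s^2=\|n\|^2/M$. Moreover $\chi_{jv}=\pi_v\chi_j+\nu_{jv}$, where $\nu_{jv}$ is centered Gaussian, independent of $\chi$, with variance at most $s^2\pi_v$. By chi-square and Gaussian tail bounds, with high probability $s$ and all $\|a_j\|$ are $1+o(1)$, and for all $j,v$,
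\[
\alpha_{jv},\ \pi_v\le C/\ell,\qquad|\chi_j|,\ |\chi_{jv}|\le C\sqrt\ell .
\]
If run $v$ selects $j$ first, its coefficient and the change in its CV residual are
\[
b_{jv}=\frac{\chi_j-\chi_{jv}}{\|a_j\|^2-\alpha_{jv}},\qquad
F(j,v)=\alpha_{jv}b_{jv}^2-2\chi_{jv}b_{jv}.
\]
Thus $\alpha_{jv}b_{jv}^2\le C$ and $|F(j,v)|\le C(1+\sqrt\ell\,|\nu_{jv}|)$. Let $j_v$ be the index that run $v$ does select first.

For the hold-out version, condition on everything except $n_{I_1}$. With $j=j_1$, the change $F(j,1)$ is negative with probability $\Phi(-\sqrt{\alpha_{j1}}\,|b_{j1}|/2)$. This is at least $c$ with high probability, which proves the claim.

For the $K$-fold version, fix $B\ge1$. Let $\mathcal E$ be the event that exactly one index $i$ has $|\chi_i|>st$, and that $|\chi_i|\ge s(t+B/\sqrt\ell)$. Its probability has a positive limit.

Put $b=\chi_i/\|a_i\|^2$. Then $b_{iv}-b=-(\chi_{iv}-\alpha_{iv}b)/(\|a_i\|^2-\alpha_{iv})$. Expanding $F(i,v)$ around $b$ gives, on $\mathcal E$,
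\begin{equation}\label{eq:mainF}
\sum_vF(i,v)\le-\frac{\chi_i^2}{\|a_i\|^2}+C\sum_v(\chi_{iv}-\alpha_{iv}b)^2\le-(2-o(1))\ell+O_P(1).
\end{equation}
Here we used $\sum_v\nu_{iv}^2=O_P(1)$ and $\sum_v(\pi_v^2+\alpha_{iv}^2)\le C/\ell$.

It remains to bound the effect of the runs with $j_v\ne i$. Let $g_j=|\chi_i|-|\chi_j|\ge sB/\sqrt\ell$ and $D_{jv}=|\nu_{iv}|+|\nu_{jv}|$. The index $j_v$ maximizes $|(1-\pi_v)\chi_j-\nu_{jv}|$, so $j_v=j\ne i$ forces $D_{jv}\ge g_j/2$. Therefore
\[
\sum_v|F(j_v,v)-F(i,v)|\le Z:=C\sqrt\ell\sum_v\sum_{j\ne i}D_{jv}\mathbf 1\{D_{jv}\ge g_j/2\}.
\]
Since $\sum_v\pi_v=1$ and $\pi_v\le C/\ell$,
\[
\E(Z\mid n,\chi)\le C\sqrt\ell\sum_v\sum_{j\ne i}\frac{\pi_v}{g_j}e^{-cg_j^2/\pi_v}
\le C\ell\sum_{j\ne i}e^{-c\ell g_j^2}.
\]
Given $n$, $\mathcal E$ and $i$, the variable $u_j=\sqrt\ell\,(t-|\chi_j|/s)\ge0$ has density at most $Ce^{2u}/N$, and $\sqrt\ell\,g_j\ge s(B+u_j)$. Hence $\E(Z\mid n,\mathcal E)\le C\ell e^{-cB^2}$, which is at most $\ell/2$ for a large constant $B$. So $Z\le\ell$ with conditional probability at least $1/2$. By \eqref{eq:mainF}, $\sum_vF(j_v,v)<0$ with probability bounded away from zero. \qed

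\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\sigma^2=M$ and $\eta<1$. After changing signs of columns, we may assume $x\ge0$. Decreasing $\omega$ shrinks $\mathcal C_\omega(x)$, so we may also assume that $\omega\le\log\ell$ and $R/(\omega\ell)\to\infty$.

\subsection*{Step 1: A prior on $\mathcal C_\omega(x)$}

Call a nonzero entry $a$ of $x$ \emph{strong} if $a>\tau$ and $a^2\Phi(\tau-a)\le\omega$, and \emph{weak} otherwise. A weak entry satisfies $a\le2\tau$ and
\begin{equation}\label{eq:weak}
\psi_\tau(a)=(1+o(1))\,a^2\Phi(\tau-a).
\end{equation}
Indeed, $\Phi(a-\tau)\to0$ if $a\le\tau/2$, and $a^2\Phi(\tau-a)\ge\min(\omega,\tau^2/8)$ otherwise.

Assign disjoint blocks of coordinates to the nonzero entries, and draw a signal $X$ independently on the blocks, with zeros elsewhere.
\begin{itemize}
\item A strong entry $a$ gets one coordinate, on which $X$ is uniform on $[a+1,a+\omega]$.
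\item A weak entry $a\ge1$ gets $\lfloor N/(3R)\rfloor$ coordinates, and a weak entry $a<1$ gets $\lfloor N/(3d)\rfloor$. In both cases $X$ equals $a$ at one uniformly chosen coordinate of the block and vanishes at the others.
\end{itemize}
The blocks fit, because at most $R$ entries are at least $1$. The possible values of $X$ on each block form a set of squared diameter at most $C\ell$. Put
\[
R_1=\sum_{a\text{ weak}}\psi_\tau(a)+\#\{\text{strong entries}\}.
\]
Then $(R-\ell)/(\omega+1)\le R_1\le R$, so $R_1/\ell\to\infty$.

\subsection*{Step 2: The error of OMP-CV}

A strong entry has $a-\tau\ge\sqrt{\log\ell}$. Since $\Phi(-u-1)\le e^{-u}\Phi(-u)$, every $a^*\in[a+1,a+\omega]$ satisfies
\[
(a^*)^2\Phi(\tau-a^*)\le4\omega e^{-\sqrt{\log\ell}}=o(1).
\]
So for every possible value $x^*$ of $X$,
\[
\ell+\sum_j\psi_\tau(x_j^*)=(1+o(1))R_1\in[R/(2\omega),\,2R].
\]
By monotonicity in \eqref{eq:tau}, the threshold $\tau^*$ of $x^*$ satisfies $|(\tau^*)^2-\tau^2|\le2\log(2\omega)$. Then \eqref{eq:stable} gives $R(x^*)=(1+o(1))R_1$. By Theorem~\ref{thm:error}, uniformly in $x^*$,
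\begin{equation}\label{eq:upper}
\|\hat x^{\cv}-x^*\|^2=(1+o_P(1))R_1 .
\end{equation}

\subsection*{Step 3: Direct observations}

Let $X$ be independent of $(A,n)$ and let $y=AX+n$. Put $s=\|n\|/\sqrt M$ and $\xi=A'n/s$. The vector $\xi$ is standard Gaussian and independent of $X$. Let $\Pi_z$ be the posterior law of $X$ given $z=X+\xi$. It is a product over the blocks. Let $B=\E\|X-\E(X\mid z)\|^2$. We claim that
\begin{equation}\label{eq:bayes}
B\ge(1-o(1))R_1 .
\end{equation}

On a strong block, the posterior is $\mathcal N(z_j,1)$ restricted to an interval of length $\omega-1$. With high probability $z_j$ lies inside it, at distance at least $\sqrt\omega$ from both ends. So the block contributes at least $1-o(1)$.

On a weak block, the posterior probabilities of the locations are $p_j\propto e^{az_j}$. If $i$ is the true location, the block contributes
\[
a^2\Bigl(1-\E\sum_jp_j^2\Bigr)=a^2(1-\E p_i).
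\]
Let $\lambda=\tau-\ell^{-1/5}$ if $a\ge1$, and $\lambda=\log\ell$ if $a<1$. Since $N/R=e^{\tau^2/2}$ and $N/d\ge N^{c_0}$, with high probability at least $\ell$ other coordinates of the block have $z_j>\lambda$. This event is independent of $z_i$. If it occurs and $z_i\le\lambda$, then $p_i\le1/\ell$. So the block contributes at least $(1-o(1))a^2\Phi(\lambda-a)$. By \eqref{eq:stable} and \eqref{eq:weak}, this is $(1-o(1))\psi_\tau(a)$, which proves \eqref{eq:bayes}.

Let $\mathcal B_0=\{x^*:\|x^*-X\|^2\le8B\}$. We next show that, with high probability,
\begin{equation}\label{eq:post}
\Pi_z(\mathcal B_0)\ge\tfrac12,\qquad\sup_{\mathcal B}\Pi_z(\mathcal B)\le e^{-c\eta^2B/\ell},
\end{equation}
where $\mathcal B$ ranges over all balls of squared radius $(1-\eta/2)B$.

The squared distance from $X$ to a posterior sample is a sum of independent terms bounded by $C\ell$, and its mean is $2B$. As $B/\ell\to\infty$, Chebyshev's inequality gives the first bound. In the same way, the total posterior variance is at least $(1-\eta/4)B$ with high probability.

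Given a ball, project its center, block by block, onto the convex hull of the possible values of $X$, and set it to zero outside the blocks. This does not increase its distance to any possible value. Under $\Pi_z$, the squared distance to the new center is a sum of independent terms in $[0,C\ell]$. Its mean is at least the total posterior variance. Chernoff's lower tail bound gives the second part of \eqref{eq:post}.

\subsection*{Step 4: Compressive observations}

Let $\Pi_y$ be the posterior law of $X$ given $(A,y)$. Write $w=x^*-X$. With respect to the prior, $\Pi_z$ and $\Pi_y$ have densities proportional to
\[
\exp\bigl(\ip\xi w-\tfrac12\|w\|^2\bigr)
\qquad\text{and}\qquad
\exp\bigl(s\ip\xi w-\tfrac12\|Aw\|^2\bigr).
\]
With high probability the RIP holds, $s=1+O(\mu)$, and $\|\xi\|_\infty\le C\sqrt\ell$. Since $w$ is $2d$-sparse, the two exponents then differ on $\mathcal B_0$ by at most
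\[
C\mu\sqrt{d\ell}\,\|w\|+C\delta\|w\|^2\le C\delta B=o(B/\ell).
\]

Let $\mathcal B$ be the ball of squared radius $(1-\eta/2)B$ around $\tilde x(A,y)$. If $X\in\mathcal B$, then $\mathcal B\subset\mathcal B_0$. So, outside an event of vanishing probability, $X\in\mathcal B$ implies
\[
\Pi_y(\mathcal B)\le\frac{\Pi_y(\mathcal B)}{\Pi_y(\mathcal B_0)}
\le e^{o(B/\ell)}\frac{\Pi_z(\mathcal B)}{\Pi_z(\mathcal B_0)}\le\kappa_N ,
\]
where $\kappa_N\to0$ is deterministic, by \eqref{eq:post}. Conditioning on $(A,y)$ shows that
\[
\Prob\bigl(X\in\mathcal B,\ \Pi_y(\mathcal B)\le\kappa_N\bigr)\le\kappa_N .
\]
Hence $\Prob(X\in\mathcal B)\to0$. For some possible value $x^*$ of $X$, we therefore have $\|\tilde x-x^*\|^2>(1-\eta/2)B$ with high probability. Combining this with \eqref{eq:upper} and \eqref{eq:bayes} completes the proof. \qed

\end{document}
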